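\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pb}{Problem}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Threshold Optimality for Lagrangian Delay-Power Scheduling Over Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with Bernoulli arrivals sends at most one packet per slot over a finite-state Markov channel. It pays for its queue length and, at a fixed price, for its power. Zhan, Tang and Wang showed that, when overflow is neglected, the average cost is minimized by a policy with one finite queue-length threshold per channel state. We give a short proof whose key step is to replace two finite-horizon schedules by their pointwise minimum and maximum. It uses no convexity of a value function, no discounting and no existence theorem for average-cost problems. It also bounds the thresholds and shows that the policy is within a constant of the optimal total cost for every horizon. A separate argument shows that the same policy stays optimal for a finite buffer with packet loss, if the buffer exceeds an explicit size and the arrival rate is below one.
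\end{abstract}

\begin{IEEEkeywords}
Cross-layer scheduling, threshold policy, Markov decision process, interchange argument.
\end{IEEEkeywords}

\section{Introduction}

A wireless transmitter can save power by waiting for a better channel, at the expense of delay. Zhan, Tang and Wang \cite{ztw} studied this trade-off for a Markov channel. Their main structural result \cite[Theorem~1]{ztw} concerns the problem in which power is priced by a Lagrange multiplier: it is optimal to transmit exactly when the backlog reaches a finite threshold that depends on the channel state. The result keeps the queue bounded, which lets them treat the power-constrained problem by a finite linear program (LP).

For i.i.d.\ channels, thresholds can be read from an LP \cite{wang}. For Markov models, the usual route is convexity of the value function \cite{abk,gks}. That route has been streamlined by post-decision states \cite{fu} and by event-based dynamic programming \cite{koole}, and a compact version for a related model is in \cite[Propositions~2.1, 2.2 and~3.1]{klt}. One sets up the discounted Bellman equation, carries convexity through value iteration and its limit, and then justifies letting the discount factor tend to one. The proof in \cite{ztw} is of this type. It refers to other work for the convexity lemma, and it needs a further limit in the queue length to make the thresholds finite. Stidham and Weber \cite{sw} avoid discounting by splitting the cost into passages from one queue length to the next lower one. That splitting does not apply directly here, because the decisions affect the channel state in which a passage ends.

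We prove the theorem of \cite{ztw} from one observation: \emph{if transmitting now is optimal for some backlog and some horizon, it is optimal for every larger backlog and every longer horizon.} A single exchange between two schedules proves this. Monotonicity in the backlog gives thresholds, and so replaces the convexity lemma. Monotonicity in the horizon makes the thresholds the same for all long horizons, and so replaces the limiting arguments. The only fact needed from dynamic programming is the finite-horizon principle of optimality.

The ingredients have a history. Comparing two optimizers with their minimum and maximum is the lattice argument of Topkis \cite{topkis}. Rosberg, Varaiya and Walrand \cite{rvw} optimized over whole non-anticipative action sequences in order to prove convexity, and Zafer and Modiano \cite{zm} described transmission policies by cumulative departures. Coupling proofs of monotone control appear in \cite{hajek,as}. Monotonicity in the horizon occurs in Lippman's inductive treatment of exponential queues \cite{lippman}, and the stabilization of finite-horizon decisions is known as a turnpike property \cite{shapiro}. Our contribution is to apply the lattice argument to schedules of \emph{different lengths}, so that one comparison yields the average-cost theorem.

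Section~II fixes the model. Section~III states the threshold theorem and a supplement on overflow, and Section~IV concludes. The threshold theorem is proved in Appendix~A and the supplement in Appendix~B. We do not revisit the LP of \cite{ztw}.

\emph{Notations:} We write $\mathbb{E}$ for expectation, $x^+$ for $\max\{x,0\}$, and $\lceil x\rceil$ for the least integer not below $x$.

\section{System Model}

\subsection{Network Model}

In slot $n=1,2,\dots$, a number $b[n]\in\{0,1\}$ of packets arrives. The arrivals are i.i.d.\ with mean $\theta\in[0,1]$. The channel state $s[n]\in\{1,\dots,S\}$ is a time-homogeneous Markov chain independent of the arrivals. Sending a packet in state $s$ takes power $X_s\ge0$. In \cite{ztw} the chain is ergodic and $X_s$ decreases in $s$, but we need neither assumption.

Let $l[n]$ be the queue length at the end of slot $n$. The transmitter sees $s[n]$ and the \emph{backlog} $q[n]$, and then sends $a[n]\in\{0,1\}$ packets:
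\begin{equation}\label{dyn}
q[n]=l[n-1]+b[n],\qquad l[n]=q[n]-a[n].
\end{equation}
Transmitting from an empty queue can only waste power, so we require $a[n]\le q[n]$. A \emph{policy} is any non-anticipative rule for choosing $a[n]$, possibly randomized and history dependent. The initial state is $(q[1],s[1])$.

The buffer in \cite{ztw} is taken large enough for overflow to be neglected, and the transition law and threshold proof there use an untruncated queue. Equation \eqref{dyn} does the same. Section~III-C restores the finite buffer.

\subsection{Problem Formulation}

Fix a multiplier $\eta\ge0$. The cost of a policy $\pi$ over $N$ slots is
\begin{equation}\label{cost}
J_N(\pi)=\mathbb{E}_\pi\sum_{n=1}^N\bigl(l[n]+\eta X_{s[n]}a[n]\bigr).
\end{equation}

\begin{pb}[Lagrangian Scheduling Problem]\label{prob}
Find a policy that minimizes $\limsup_{N\to\infty}J_N(\pi)/N$ from every initial state.
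\end{pb}

This is the unconstrained problem of \cite{ztw}, without the additive constant $-\eta\mathcal{E}$ that comes from the power budget $\mathcal{E}$. Throughout, we put
\[
M_s=\max\{1,\lceil\eta X_s\rceil\},\qquad M=\max_s M_s .
\]

\section{Problem Resolution}

We first express the $N$-slot problem through cumulative transmissions, and then state the results.

\subsection{Cumulative Schedule Formulation}

Fix the initial state $(q,s)$ and the horizon $N$. The problem has three elements.
\begin{itemize}
\item[(1)] \textbf{Input:} The input is the sequence $(b[n],s[n])_{n\ge2}$. Its law depends on $s$, but not on $q$ or on the decisions. Let $B[n]=b[2]+\dots+b[n]$, with $B[1]=0$.

\item[(2)] \textbf{Schedule:} Let $A[n]$ count the packets sent in slots $1,\dots,n$, with $A[0]=0$. We call $A$ an \emph{$(N,q)$-schedule} if, for $1\le n\le N$, the integer $A[n]$ is a function of the input up to slot $n$ and
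\begin{subequations}
\begin{gather}
A[n-1]\le A[n]\le A[n-1]+1,\label{step}\\
A[n]\le q+B[n].\label{avail}
\end{gather}
\end{subequations}

\item[(3)] \textbf{Cost:} Slot $n$ costs
\begin{equation}\label{slot}
\begin{split}
c_n(q,A)={}&q+B[n]-A[n]\\
&+\eta X_{s[n]}\bigl(A[n]-A[n-1]\bigr),
\end{split}
\end{equation}
and the total is $F_N(q,A)=\mathbb{E}\sum_{n=1}^N c_n(q,A)$.
\end{itemize}

Schedules are just deterministic policies run from $(q,s)$, and $F_N$ is their cost \eqref{cost}. There are finitely many $(N,q)$-schedules, so an optimal one exists. A randomized policy is a mixture of schedules and cannot do better.

\subsection{Queue-Length Threshold Structure}

\begin{theorem}\label{main}
For the queue \eqref{dyn} and any $\eta\ge0$, there are integers $1\le L_s\le M_s$ and a constant $C$ with the following property. The deterministic stationary policy $\pi^*$ given by
\begin{equation}\label{rule}
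a[n]=1\iff l[n-1]+b[n]\ge L_{s[n]}
\end{equation}
satisfies
\begin{equation}\label{regret}
J_N(\pi^*)\le J_N(\pi)+C
\end{equation}
for every policy $\pi$, horizon $N$ and initial state. Moreover, $\lim_N J_N(\pi^*)/N$ exists, is finite, and is at most $\liminf_N J_N(\pi)/N$. In particular, $\pi^*$ solves Problem~\ref{prob}.
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

Theorem~\ref{main} contains \cite[Theorem~1]{ztw}. Two points about the correspondence deserve mention.

First, like the proof in \cite{ztw}, ours produces one optimal policy of threshold form. Not every optimal policy has this form, since the actions at backlogs that are never reached do not affect the cost.

Second, the Bellman equation in \cite{ztw} charges the queue before the transmission, that is, $q[n]$ in place of $l[n]$. Since $q[n+1]=l[n]+b[n+1]$, the cost of $N+1$ slots under that convention is $J_N(\pi)+q[1]+N\theta$ plus a last power term in $[0,M]$. Thus \eqref{regret} holds for that convention too, with $C+M$ in place of $C$.

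\subsection{Finite Buffer}

With a buffer of size $K$, an arrival that finds the buffer full is lost:
\begin{equation}\label{finite}
l[n]=\min\{l[n-1]+b[n],K\}-a[n].
\end{equation}
A policy could now save power by letting packets overflow. This possibility is set aside by assumption in \cite{ztw}. The next result justifies doing so. It is not used in the proof of Theorem~\ref{main}.

\begin{theorem}\label{buffer}
Let $K\ge2M+1$ and $0\le l[0]\le K$, and suppose that $\theta<1$ or $l[0]\le M$. Then the policy $\pi^*$ of Theorem~\ref{main} satisfies \eqref{regret} for the queue \eqref{finite} as well, with a constant independent of $\pi$ and $N$. Hence it minimizes the average cost among all policies, including those that lose packets.
\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\section{Conclusion}

For a fixed price of power, the threshold structure rests on two features of the lossless queue: schedules are closed under minimum and maximum, and the cost is affine in the schedule. Comparing schedules of different lengths then shows that a single threshold rule makes optimal decisions in all but a bounded number of final slots. Average-cost optimality follows on dividing by the horizon.

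\appendices

\section{Proof of Theorem~\ref{main}}

For an initial channel state $s$, let $T_s$ be the set of pairs $(N,q)$ for which some optimal $(N,q)$-schedule transmits in the first slot.

\begin{lemma}\label{up}
If $(N,q)\in T_s$, $N'\ge N$ and $q'\ge q$, then $(N',q')\in T_s$.
\end{lemma}
\begin{IEEEproof}
Take an optimal $(N,q)$-schedule $A$ with $A[1]=1$ and any optimal $(N',q')$-schedule $A'$. Extend $A$ by idling after slot $N$. On the same input, put
\[
U[n]=\min\{A[n],A'[n]\},\quad W[n]=\max\{A[n],A'[n]\}.
\]
Both depend only on the input up to slot $n$, and both inherit \eqref{step}. Also $U[n]\le q+B[n]$ and $W[n]\le q'+B[n]$. So $U$ is an $(N,q)$-schedule and $W$ is an $(N',q')$-schedule.

For $n\le N$, since $U+W=A+A'$ and \eqref{slot} is affine,
\[
c_n(q,U)+c_n(q',W)=c_n(q,A)+c_n(q',A').
\]
For $N<n\le N'$ the schedule $A$ idles, so $W$ transmits only if $A'$ does. As $W[n]\ge A'[n]$, this gives $c_n(q',W)\le c_n(q',A')$. Summing over $n$ and taking expectations,
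\[
F_N(q,U)+F_{N'}(q',W)\le F_N(q,A)+F_{N'}(q',A').
\]
Optimality of $A$ gives $F_N(q,U)\ge F_N(q,A)$, and hence $F_{N'}(q',W)\le F_{N'}(q',A')$. Thus $W$ is optimal, and $W[1]=1$.
\end{IEEEproof}

\emph{The thresholds.} We have $(M_s,M_s)\in T_s$. Indeed, suppose that an optimal $(M_s,M_s)$-schedule idles in slot~1. Add a transmission there and keep all other actions. This is feasible, because $M_s$ packets suffice for $M_s$ slots. It adds $\eta X_s\le M_s$ to the power cost and saves $M_s$ in queue cost, so the new schedule is optimal too.

Let $L_s$ be the least $q$ that occurs in a pair of $T_s$. Then $L_s\le M_s$, and $L_s\ge1$ by \eqref{avail}. Choose $N_s$ with $(N_s,L_s)\in T_s$, and let $m=\max_s N_s$. By Lemma~\ref{up} and the minimality of $L_s$,
\[
(N,q)\in T_s\iff q\ge L_s\qquad\text{for all }N\ge m .
\]
So whenever at least $m$ slots remain, the action \eqref{rule} is the first action of an optimal schedule for the remaining slots.

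\emph{Optimality.} The state $(q[n],s[n])$ is a controlled Markov chain. Therefore an optimal first action, followed by any optimal schedule from the next state, is optimal. Applying this repeatedly, we get for each $N$ an optimal $N$-slot policy that agrees with $\pi^*$ except possibly in the last $\min\{m,N\}$ slots. In each of those slots the two queue lengths differ by at most $m$, and the two power costs by at most $M$. This proves \eqref{regret} with $C=m(m+M)$.

Finally, $\pi^*$ transmits whenever $q[n]\ge M$, and at most one packet arrives per slot, so
\begin{equation}\label{bounded}
q[n]\le\max\{q[1],M\}\qquad\text{for all }n.
\end{equation}
Under $\pi^*$ the state is thus a finite Markov chain, and the averages $J_N(\pi^*)/N$ converge to a finite limit. Dividing \eqref{regret} by $N$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{buffer}}

Run an arbitrary policy $\pi$ and the policy $\pi^*$ in the queue \eqref{finite}, from the same initial state and on the same input. Let $l,a$ be the queue length and action of $\pi$, and let $l^*$ be the queue length of $\pi^*$. We imitate $\pi$ by a lossless policy at bounded extra cost, and then apply Theorem~\ref{main}.

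\emph{Initial slots.} Let $\tau$ be the first $n\ge0$ with $l^*[n]\le M$. If $l[0]\le M$, then $\tau=0$. Otherwise $\theta<1$, and $\pi^*$ transmits in each of the slots $1,\dots,\tau$. During these slots $l^*\le l$, and $l^*$ changes by $0$ or $-1$, falling whenever no packet arrives. Hence $l^*[\tau]=M$ and $\mathbb{E}\tau\le K/(1-\theta)$. In both cases $l^*[\tau]\le l[\tau]$, and the first $\tau$ slots cost $\pi^*$ at most $(K+M)\mathbb{E}\tau<\infty$ in expectation. By \eqref{bounded}, its later backlog is at most $M+1\le K$, so it loses no packet after slot $\tau$.

\emph{The imitation.} Put $u[\tau]=l^*[\tau]$ and, for $n>\tau$,
\begin{align*}
u[n]&=\min\bigl\{M,(u[n-1]+b[n]-a[n])^+\bigr\},\\
a'[n]&=u[n-1]+b[n]-u[n]\in\{0,1\}.
\end{align*}
Then $a'$ is a policy for the lossless queue \eqref{dyn}, with queue length $u$. It differs from $a$ only at the two boundaries:
\begin{align*}
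a'[n]<a[n]&\ \Longrightarrow\ u[n-1]=u[n]=0,\\
a'[n]>a[n]&\ \Longrightarrow\ u[n-1]=u[n]=M.
\end{align*}
Let $g[n]=\min\{l[n]-u[n],M\}$, so that $g[\tau]\ge0$. If $\pi$ loses a packet in slot $n$, then $l[n]\ge K-1\ge2M$ and $g[n]=M$. In any other slot, $l-u$ changes by $a'[n]-a[n]$. Thus $g$ can decrease only when $u[n-1]=u[n]=0$, and it stays nonnegative.

\emph{Its cost.} Put $\Phi[n]=u[n]g[n]\in[0,M^2]$. Then
\[
\begin{split}
g[n]+\Phi[n]-\Phi[n-1]={}&\bigl(1+u[n]-u[n-1]\bigr)g[n]\\
&+u[n-1]\bigl(g[n]-g[n-1]\bigr).
\end{split}
\]
Both terms on the right are nonnegative. Suppose that $a'[n]>a[n]$. If $g[n]=M$, the first term equals $M$. If $g[n]<M$, no packet is lost, so $g[n]=g[n-1]+1$ and the second term equals $M$. Since $\eta X_s\le M$ and $g\le l-u$, every slot $n>\tau$ satisfies
\[
u[n]+\eta X_{s[n]}a'[n]\le l[n]+\eta X_{s[n]}a[n]+\Phi[n]-\Phi[n-1].
\]
Summing over $\tau<n\le N$ shows that the imitation costs at most $M^2$ more than $\pi$.

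On the event $\tau<N$, condition on the history just before the decision in slot $\tau+1$. The imitation and $\pi^*$ are then lossless policies started from the same state, so \eqref{regret} applies with horizon $N-\tau$. Adding the three bounds gives, for the queue \eqref{finite},
\[
J_N(\pi^*)\le J_N(\pi)+(K+M)\mathbb{E}\tau+M^2+C .
\]
The constant depends on neither $\pi$ nor $N$. \hfill$\blacksquare$

\end{document}
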